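# How far is the cross-validated lasso penalty from its optimum?

Claude

*Autonomous unpublished manuscript*

Key words and phrases: cross-validation, cube root asymptotics, lasso, number of folds, smoothing parameter selection.

## Abstract

We study the distance between the cross-validated lasso penalty and the penalty that minimizes prediction error for the data at hand. The predictors are independent and Gaussian, their number is proportional to the sample size $n$, the errors are Gaussian, and the coefficients are bounded. The search is over a fixed interval containing the optimum. For leave-one-out cross-validation the distance is of exact order $n^{-1/3}$ and its limit is Chernoff's distribution. With $K$ folds, $n^{1/3}\le K=o(n^{2/3})$, the limit is normal, with a variance of order $K^{1/2}/n$ that increases with $K$. The excess prediction error is therefore of order $n^{-2/3}$ for leave-one-out, but $n^{-4/5}$ for $n^{2/5}$ folds. Extrapolation in the fold size reduces it to $n^{-1+\kappa}$, for any prescribed $\kappa>0$.

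## 1. Introduction

The lasso estimates a coefficient vector $\beta\in\mathbb R^p$ from observations

$$y_i=x_i^T\beta+\sigma z_i,\qquad i=1,\dots,n,$$

by least squares with an $\ell_1$ penalty. The size of the penalty plays the part of the bandwidth in kernel regression, and it is usually chosen by cross-validation.

Härdle, Hall and Marron (1988) asked how far an automatically chosen bandwidth lies from the one that is best for the observed sample. They reached three conclusions. The usual selectors share one normal limit. Their excess loss is of order $1/n$. They are as close to the optimum, in order of magnitude, as the minimizer of the expected loss.

We answer the same question for the lasso in the Gaussian model with $p$ proportional to $n$, and all three conclusions change. Leave-one-out has a non-normal limit. Its excess loss is of order $n^{-2/3}$. The rate depends on the number of folds, so that leave-one-out is beaten by a power of $n$ by procedures that cost less to compute.

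The first order theory is known. Bayati and Montanari (2012) found the limiting risk, and Mousavi, Maleki and Baraniuk (2018) studied its shape. Miolane and Montanari (2021) bounded the excess loss of $K$-fold tuning by $O(K^{-1/2})$ for slowly growing $K$. Zhu and Jiang (2027) found the limiting shift of the penalty for fixed $K$, and proved that leave-one-out is consistent.

Work on the cross-validation score as an estimate of error mostly favors many folds; see Arlot and Lerasle (2016), Zou et al. (2024) and arXiv:2612.22189. There are warnings in the other direction. Breiman and Spector (1992) saw five folds outperform leave-one-out in simulations of subset selection. Bayle, Janson and Mackey (2025) showed that comparisons of nearby lasso fits are unstable in fixed dimension. The preprint arXiv:2612.41595 conjectures a cube root rate for the leave-one-out score of least absolute deviations. None of these gives the fluctuations of the selected lasso penalty.

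The results are stated in Section 2 and discussed in Section 3. Section 4 concludes, and the appendix contains the proofs.

## 2. Behavior of data-driven penalties

We make two assumptions. The first is:

**(A)** The $x_i\sim N(0,I_p/n)$ and $z_i\sim N(0,1)$ are independent, $\sigma>0$, and $p/n\to\gamma\in(0,\infty)$. The $\beta_j$ are nonrandom and uniformly bounded, and their empirical distribution converges weakly.

For a set $D$ of observations, the lasso and its prediction error are

$$b_D(\lambda)=\arg\min_b\Big\{\tfrac12\sum_{i\in D}(y_i-x_i^Tb)^2+\lambda|b|_1\Big\},\qquad L_D(\lambda)=\sigma^2+n^{-1}|b_D(\lambda)-\beta|^2 .$$

We write $L$ when $D$ is the whole sample. The optimal penalty $\hat\lambda_0$ minimizes $L$ over a fixed compact interval $\Lambda\subset(0,\infty)$.

Let $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$ and let $Z$ be standard normal. Put

$$\mathcal E(\tau,\theta)=\frac1n\sum_jE\{\eta(\beta_j+\tau Z;\theta)-\beta_j\}^2,\qquad \mathcal S(\tau,\theta)=\frac1n\sum_jP(|\beta_j+\tau Z|>\theta).$$

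For $\alpha,\lambda>0$ the equations

$$\alpha\tau^2=\sigma^2+\mathcal E(\tau,\theta),\qquad a=\alpha-\mathcal S(\tau,\theta),\qquad \theta=\lambda/a \tag{2.1}$$

have a unique positive solution (Bayati and Montanari 2012; Miolane and Montanari 2021, Proposition 3.1). The number $R_n(\alpha,\lambda)=\alpha\tau^2$ approximates $L_D(\lambda)$ when $|D|=\alpha n$. Let $R$ be the limit of $R_n$. The second assumption is that the search interval contains the optimum:

**(B)** $R(1,\cdot)$ has a minimum at an interior point $\lambda_0$ of $\Lambda$.

Lemma 1 shows that $\lambda_0$ is unique and that $R''=\partial_\lambda^2R(1,\lambda_0)>0$. Let $\lambda_n$ minimize $R_n(1,\cdot)$ over $\Lambda$.

For $2\le K\le n$, take disjoint folds $I_1,\dots,I_K$ of size $\ell=\lfloor n/K\rfloor$, and put $\epsilon=\ell/n$. Any remaining observations are used for training only. Let $b_{-k}$ be the fit without $I_k$. With the usual convention that the penalty is proportional to the size of the training set,

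$$CV_K(\lambda)=\frac1{K\ell}\sum_{k=1}^K\sum_{i\in I_k}\big\{y_i-x_i^Tb_{-k}((1-\epsilon)\lambda)\big\}^2 .$$

Let $\hat\lambda_K$ be any minimizer over $\Lambda$. The constants $C_0\in\mathbb R$ and $C_1,C_2>0$ below are given explicitly in the appendix.

**Theorem 1.** Assume (A) and (B). If $K=n$, or more generally if $K/n^{2/3}\to\infty$, then

$$n^{1/3}(\hat\lambda_K-\hat\lambda_0)\to C_1\mathbb T,\qquad n^{2/3}\{L(\hat\lambda_K)-L(\hat\lambda_0)\}\to\tfrac12R''C_1^2\,\mathbb T^2$$

in distribution. Here $\mathbb T=\arg\min_x\{x^2+\mathbb B(x)\}$, with $\mathbb B$ a two-sided standard Brownian motion.

Fewer folds give a different limit.

**Theorem 2.** Assume (A) and (B), and let $K\to\infty$.

(i) If $K\le n^{1/3}$, then $K(\hat\lambda_K-\hat\lambda_0)\to C_0$ in probability.

(ii) If $n^{1/3}\le K=o(n^{2/3})$, there are numbers $C_{0,n}\to C_0$ such that, in distribution,

$$n^{1/2}K^{-1/4}\big(\hat\lambda_K-\hat\lambda_0-C_{0,n}/K\big)\to N(0,C_2^2).$$

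(iii) If $K\asymp n^{2/3}$, then $n^{1/3}|\hat\lambda_K-\hat\lambda_0|$ is bounded away from $0$ and $\infty$ in probability.

In each case,

$$L(\hat\lambda_K)-L(\hat\lambda_0)=\tfrac12R''(\hat\lambda_K-\hat\lambda_0)^2+o_p\{K^{-2}+\min(K^{1/2}/n,\,n^{-2/3})\}.$$

In particular, if $K\sim cn^{2/5}$ then

$$n^{2/5}(\hat\lambda_K-\hat\lambda_0)\to N(C_0/c,\;C_2^2c^{1/2}),$$

and the excess loss is of order $n^{-4/5}$. If $C_0\ne0$, this is the best order among all sequences $K\to\infty$. The limiting mean square is then smallest at $c=(4C_0^2/C_2^2)^{2/5}$.

These slow rates are not forced by noise in the optimum itself, and they can be improved. Fix an integer $q\ge1$ and let $K_j=j\lceil n^{2/(4q+1)}\rceil$ for $j=1,\dots,q$, with fold fractions $\epsilon_j$. Choose weights with $\sum_j c_j=1$ and $\sum_j c_j\epsilon_j^i=0$ for $1\le i<q$. Let $\tilde\lambda_q$ minimize $\sum_jc_jCV_{K_j}$ over $\Lambda$.

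**Theorem 3.** Assume (A) and (B). For every $\kappa>0$,

$$\lambda_n-\hat\lambda_0=O_p(n^{-1/2+\kappa}),\qquad L(\lambda_n)-L(\hat\lambda_0)=O_p(n^{-1+\kappa}),$$

$$\tilde\lambda_q-\hat\lambda_0=O_p(n^{-2q/(4q+1)+\kappa}),\qquad L(\tilde\lambda_q)-L(\hat\lambda_0)=O_p(n^{-4q/(4q+1)+\kappa}).$$

## 3. Discussion and remarks

**Remark 3.1.** The proofs formalize the following picture. When the penalty moves by $t$, about $nt$ variables enter or leave the model. The prediction error has only a small kink at each such event, but the leave-one-out score makes a step of order $1/n$. This adds a Brownian term of size $(t/n)^{1/2}$ to a parabola, and the two balance at $t=n^{-1/3}$. Deleting a whole fold moves the points of entry by about $K^{-1/2}$. Averaging over folds thus smooths the Brownian term, and $K^{-1/2}$ acts as a bandwidth.

**Remark 3.2.** Scaling the training penalty by $(1-\epsilon)^\varpi$ instead of $1-\epsilon$ only adds $(\varpi-1)\lambda_0$ to $C_0$. So $C_0$ vanishes for exactly one such convention. The superiority of $n^{2/5}$ folds over leave-one-out holds whether or not it vanishes.

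**Remark 3.3.** Lemma 2 rests on an exact density for the lasso under Gaussian design. It shows that (2.1) describes the fit to accuracy $n^{-1/2+\kappa}$, and it leads to the same accuracy for the derivative of the loss. For fixed design, such densities appear in Zhou (2014). Asgari, Montanari and Saeed (2025) apply the Kac–Rice formula to other high-dimensional minimizers.

**Remark 3.4.** Several other devices are borrowed. The deletion of one predictor in Lemma 4 follows El Karoui et al. (2013). The dyadic decomposition in Lemma 5 adapts Bousquet, Klochkov and Zhivotovskiy (2020). The criterion for $\tilde\lambda_q$ is Richardson extrapolation; bias correction of cross-validation goes back to Burman (1989).

**Remark 3.5.** Correlated or non-Gaussian designs and generalized cross-validation are not covered. No lower bound over all selectors is claimed. The results are asymptotic, and no simulations are reported.

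## 4. Conclusions

In this model the cross-validation schemes that agree to first order separate at second order. Estimating the prediction error and locating its minimum are different tasks, and leave-one-out is inefficient at the second. Using about $n^{2/5}$ folds gives a better rate. Extrapolation comes within any power of $n$ of the $1/n$ rate known for kernel regression.

## Appendix

**Notation.** An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\kappa V$ w.o.p. for every $\kappa>0$.

Such bounds will be uniform over nonrandom sets $D$ with $m=|D|\ge n/3$, and over $\lambda$ in a compact subset of $(0,\infty)$. They survive polynomial unions. They also imply the corresponding $L^2$ bounds, because $\lambda|b|_1\le|y|^2/2$ gives polynomial moments.

For a given $D$, let $A=(X,z/\sqrt n)$, which has independent $N(0,1/n)$ entries. Put

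$$h=\beta-b,\quad u=(h,\sigma\sqrt n),\quad r=Au,\quad w=A^Tr,\quad \zeta=X^Tr,\quad W=X^TX.$$

Then $r$ is the residual, $L_D=|u|^2/n$, and $\zeta\in\lambda\,\partial|b|_1$. Let $S$ be the support of $b$ and $s=\operatorname{sign}\zeta$. Almost surely $b$ is unique and $X_S$ has full column rank (Tibshirani 2013).

Vectors and matrices are padded with zeros where necessary. The symbol $\Delta$ denotes an increment from $\lambda$ to $\lambda+t$. With $a_n$ the solution $a$ of (2.1) at $(1,\lambda_n)$, define the *gaps*

$$g_j=a_n|b_j|+|\zeta_j|-\lambda .$$

A gap is positive exactly when $j\in S$.

For a set $I$ of rows put $Q_I=A_I^TA_I-(|I|/n)\mathrm{Id}$. For $x,x'$ independent of these rows,

$$x^TQ_Ix'\prec|x||x'||I|^{1/2}/n. \tag{A.1}$$

The criterion splits as

$$CV_K\Big(\frac\lambda{1-\epsilon}\Big)=\frac1K\sum_kL_{-k}(\lambda)+N(\lambda),\qquad N(\lambda)=\frac1{K\ell}\sum_ku_{-k}^TQ_{I_k}u_{-k}. \tag{A.2}$$

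Finally put

$$\Omega(t,\epsilon)=|t|\{n\max(|t|,\sqrt\epsilon)\}^{-1/2},\qquad t_n=\min(\epsilon^{-1/4}n^{-1/2},n^{-1/3}),$$

so that $\Omega(t_n,\epsilon)=t_n^2$.

**The constants.** Evaluate $a$, $\theta$ and $R$ in the limit problem at $(1,\lambda_0)$, and let $\lambda(\alpha)$ minimize $R(\alpha,\cdot)$. Set

$$\rho=\frac{\theta(1-a)}{aR},\qquad \mu_0=\frac a{a+\theta^2(1-a)/R},\qquad Y=\mu_0\Big\{-1+\Big(\frac{1-a}a\Big)^{1/2}Z\Big\},$$

$$\sigma_1^2=\frac{4R^2\rho\,E|Y|}{a^2},\qquad \sigma_2^2=\frac{2R^2\rho\,EY^2}{a^2(\pi aR)^{1/2}}.$$

Then $C_0=\lambda_0-\lambda'(1)$, $C_1=(2\sigma_1/R'')^{2/3}$ and $C_2=\sigma_2/R''$.

The proofs use six lemmas.

**Lemma 1.** The solution of (2.1) is smooth in $(\alpha,\lambda)$, and converges locally uniformly with its derivatives. On compact sets, a pair solving (2.1) up to an error $e$ is within $Ce$ of the solution. Every stationary point of $R(\alpha,\cdot)$ or $R_n(\alpha,\cdot)$ is a nondegenerate minimum, and at such a point $\partial_\theta\mathcal E=0$.

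For the next lemma put $\hat\tau=|u|/\sqrt m$, $\hat\nu=|r|/\sqrt n$ and $\hat a=\hat\nu/\hat\tau$. These are functions of $(b,w)$, since $|r|^2=u^Tw$. We compare the lasso with two simpler laws.

- $P_{a,\nu}$ is the law of $(b,\zeta)$ when $ab=\eta(v;\lambda)$, $\zeta=v-ab$ and $v\sim N(a\beta,\nu^2\mathrm{Id})$.
- $P^\circ_{b,w}$ is the law of $ww^T/(n\hat\nu^2)+\tilde A^T\tilde A$, where $\tilde A$ has $m-1$ independent $N\{0,(\mathrm{Id}-uu^T/|u|^2)/n\}$ rows.

**Lemma 2.** W.o.p. $(\hat a,\hat\nu)$ lies in a fixed compact subset of $(0,\infty)^2$. Also $m-|S|-n\hat a\prec\sqrt n$.

(a) Let the sets $F_{a,\nu}$ have overwhelming $P_{a,\nu}$-probability, uniformly on compacts. Then w.o.p. $(b,\zeta)\in F_{a,\nu}$ for the point $(a,\nu)\in n^{-1}\mathbb Z^2$ nearest to $(\hat a,\hat\nu)$.

(b) Let a property of $(b,w,G)$ have overwhelming probability for $G\sim P^\circ_{b,w}$, uniformly over a set that contains the actual $(b,w)$ w.o.p. Then it holds w.o.p. for $G=A^TA$.

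**Lemma 3.** Let $\alpha=m/n$.

(a) The quantities $\hat\tau$, $\hat a$ and $|S|/n$ are within $O_\prec(n^{-1/2})$ of the values $\tau$, $a$ and $\alpha-a$ given by (2.1). Also $|b|_\infty\prec1$, and $\#\{j:|g_j|\le x\}\le Cnx+O_\prec(1)$ for each $x\geq0$.

(b) W.o.p. $b(\cdot)$ is $C\sqrt n$-Lipschitz. Simultaneously for all $\lambda$ and $t$,

$$\Delta L_D=\Delta R_n(\alpha,\cdot)+O_\prec(|t|n^{-1/2}+n^{-2}).$$

**Lemma 4.** Add $\epsilon n\geq1$ rows to $D$, and mark the new fit by $+$. Let $|t|\ge n^{-3}$ and $\Box b=\Delta b^+-\Delta b$. Then

$$|\Delta b|_\infty+|\Delta\zeta|_\infty\prec|t|,\qquad |b^+-b|_\infty+|\zeta^+-\zeta|_\infty\prec\sqrt\epsilon,\qquad |\Box b|\prec n\sqrt\epsilon\,\Omega(t,\epsilon).$$

**Lemma 5.** For any $K\geq2$ disjoint folds of size $\ell=\epsilon n$ with $K\ell\ge n/3$, we have $\Delta N\prec\Omega(t,\epsilon)+n^{-2}$, simultaneously for all $\lambda$ and $t$.

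**Lemma 6.** Let $K\ge n^{1/3}$ and $t_n/\sqrt\epsilon\to c_*\in[0,\infty]$. Let $\lambda_*$ minimize $R_n(1-\epsilon,\cdot)$, and put

$$G_n(x)=t_n^{-2}\{N(\lambda_*+xt_n)-N(\lambda_*)\}.$$

Then $G_n$ converges in distribution, uniformly on compacts, to a continuous centered Gaussian process $\mathbb G$.

- If $c_*=\infty$, then $\mathbb G=\sigma_1\mathbb B$.
- If $c_*=0$, then $\mathbb G(x)=\sigma_2xZ$.
- Otherwise $\mathbb G$ has a nondegenerate mean square derivative at $0$.

Moreover, for some $\kappa>0$, $\sup_{M\le|x|\le n^\kappa}|G_n(x)|/x^2\to0$ in probability as $n\to\infty$ and then $M\to\infty$.

### Proof of Theorems 1, 2 and 3

By Lemma 1, for $\alpha$ near 1 and large $n$, the function $R_n(\alpha,\cdot)$ grows at least quadratically away from its minimizer. Lemma 3(b) then gives $\hat\lambda_0-\lambda_n\prec n^{-1/2}$ and $L(\lambda_n)-L(\hat\lambda_0)\prec n^{-1}$. For any $\hat\lambda\to\lambda_0$ in probability, it also gives

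$$L(\hat\lambda)-L(\hat\lambda_0)=\{\tfrac12R''+o_p(1)\}(\hat\lambda-\lambda_n)^2+O_\prec(|\hat\lambda-\lambda_n|n^{-1/2}+n^{-1}).$$

So it suffices to prove the assertions about the penalties, with $\lambda_n$ in place of $\hat\lambda_0$.

Let $\lambda_*$ be as in Lemma 6 and put $\hat t=(1-\epsilon)\hat\lambda_K-\lambda_*$. By smoothness,

$$\lambda_*/(1-\epsilon)-\lambda_n=\epsilon\{C_0+o(1)\}.$$

By (A.2) and Lemma 3(b), the increment of the criterion from $\lambda_*$ to $\lambda_*+t$ is

$$\Delta R_n(1-\epsilon,\cdot)+\Delta N+O_\prec(|t|n^{-1/2}+n^{-2}). \tag{A.3}$$

For $|t|\ge t_n$ we have $\Omega(t,\epsilon)\le|t|t_n$. Hence Lemma 5 gives $\hat t\prec t_n$. If $K\le n^{1/3}$, then $Kt_n\le Cn^{-1/12}$, which proves Theorem 2(i).

If $K\ge n^{1/3}$, put $t=xt_n$ in (A.3) and divide by $t_n^2$. Uniformly in $|x|\le n^\kappa$, for small $\kappa$, the result is

$$\{\tfrac12R''+o(1)\}x^2+G_n(x)+o_p(1).$$

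The last assertion of Lemma 6 shows that $\hat t/t_n$ is tight. Every subsequential limit therefore minimizes $\frac12R''x^2+\mathbb G(x)$.

For $c_*=\infty$ this minimizer is almost surely unique (Kim and Pollard 1990, Lemma 2.6), and Brownian scaling identifies it as $C_1\mathbb T$. For $c_*=0$ it is $-C_2Z$. In the remaining case $0$ is almost surely not a minimizer, since $\mathbb G'(0)\ne0$. This proves Theorems 1 and 2.

For Theorem 3, the weights $c_j$ are bounded, and Taylor expansion gives

$$\sum_jc_jR_n\{1-\epsilon_j,(1-\epsilon_j)\lambda\}=R_n(1,\lambda)+O(K_1^{-q})$$

in the $C^1$ norm. By Lemmas 3(b) and 5, $t=\tilde\lambda_q-\lambda_n$ satisfies

$$t^2\prec|t|\big(K_1^{-q}+K_1^{1/4}n^{-1/2}\big)+n^{-2}.$$

Both terms in the bracket are of order $n^{-2q/(4q+1)}$. ∎

### Proof of Lemma 1

With $\nu=a\tau$, equations (2.1) say that the gradient of

$$\Psi(\tau,\nu)=\frac\nu2\Big(\frac{\sigma^2}\tau+\alpha\tau\Big)-\frac{\nu^2}2+\frac1n\sum_jE\min_x\Big\{\frac{\nu x^2}{2\tau}-\nu Zx+\lambda|\beta_j+x|\Big\}$$

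vanishes. The last term is convex in $\tau$ and concave in $\nu$. Hence $\Psi_{\tau\tau}\ge\nu\sigma^2/\tau^3$ and $\Psi_{\nu\nu}\le-1$. So $(\Psi_\tau,-\Psi_\nu)$ is strongly monotone on compact rectangles. This gives the stability statement, and the implicit function theorem gives smoothness and convergence.

Let $f=-\partial_\theta\mathcal S$, so that $\mathcal E_\theta=2\theta\mathcal S-2\tau^2f$. At a stationary point $\dot\tau=0$, where a dot denotes $\partial_\lambda$. Differentiating (2.1) gives

$$(a+\theta f)\dot\theta=1,\qquad\mathcal E_\theta=0,\qquad(2\alpha\tau-\mathcal E_\tau)\ddot\tau=\mathcal E_{\theta\theta}\dot\theta^2 .$$

The risk of soft thresholding increases with the absolute value of the mean. By scaling, this gives $\tau\mathcal E_\tau\le2\mathcal E-\theta\mathcal E_\theta<2\alpha\tau^2$.

It remains to show $\mathcal E_{\theta\theta}>0$. Rescale so that $\tau=1$. Then $f(x)=\exp\{c(x)-x^2/2\}$ with $c$ convex. Using $\theta\mathcal S=f$, we get $\mathcal E_{\theta\theta}=2f\{1/\theta-c'(\theta)\}$. If $c'(\theta)\ge1/\theta$, Jensen's inequality would give

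$$1=\frac{\theta\mathcal S}f\ge\int_0^\infty\theta e^{-\theta x}e^{x/\theta-x^2/2}\,dx>1,$$

a contradiction. ∎

### Proof of Lemma 2

*A priori bounds.* W.o.p. $\|A\|\le C$. For $|J|\le(1-c)m$, we have $P\{\sigma_{\min}(X_J)\le x\}\le(Cx)^{m-|J|+1}$ (Chen and Dongarra 2005, Lemma 4.1). A union bound shows that for each $c>0$ there is $c'>0$ such that, w.o.p.,

$$|Xx|\ge c'|x|\quad\text{whenever }|\operatorname{supp}x|\le(1-c)m. \tag{A.4}$$

Comparison with $b=0$ gives $|r|+|Xh|\le C\sqrt n$ and $|h|_1\le Cn$. After its $\lfloor m/2\rfloor$ largest entries are removed, $h$ has norm at most $C\sqrt n$. Applying (A.4) to the removed part gives $|h|\le C\sqrt n$. Hence $\sigma\le\hat\tau\le C$ and $\hat\nu\le C$.

If $|S|\ge c_0n$, then $|r|\ge\lambda|S|^{1/2}/\|X\|\geq c\sqrt n$. If $c_0$ is small, a union bound shows that w.o.p. $y$ is at distance at least $c\sqrt n$ from the span of any $c_0n$ columns. So $\hat\nu\ge c$ in either case.

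*The density.* Let $G=A^TA$. For a nonrandom $b$, the vector $w=Gu$ has density

$$f_u(w)=\frac n{|u|}\chi^2_m(nq)\,(2\pi\hat\nu^2)^{-p/2}\exp\Big\{-\frac{|w-qu|^2}{2\hat\nu^2}\Big\},\qquad q=\frac{u^Tw}{|u|^2}=\frac{n\hat a^2}m .$$

Here $\chi_m^2(\cdot)$ is the chi-squared density. Given $w$, the law of $G$ is $P^\circ_{b,w}$.

Fix a support $S$ of size $k\le m$. The map $b_S\mapsto(Gu)_S$ is affine, with absolute Jacobian $\det G_{SS}$. Let $b^\xi$ be the vector supported on $S$ that solves $(Gu)_S=\xi$. Changing variables and taking expectations gives, for almost every $\xi$,

$$E\,F(b^\xi,G)=\iint f_u(w)\,E^\circ_{b,w}\{F(b,G)\det G_{SS}\}\Big|_{w_S=\xi}\,db_S\,dw_{S^c}. \tag{A.5}$$

If $F$ is continuous with compact support in $\{u^TGu>0\}$, both sides are continuous in $\xi$. So (A.5) holds for every $\xi$, and then for every $F\geq0$.

Take $\xi=\lambda s_S$, restrict to $\operatorname{sign}b_S=s_S$ and $|\zeta_{S^c}|_\infty\le\lambda$, and sum over supports and signs. This gives the exact law of the lasso. It is expressed against the last coordinate of $w$ and the product of length measures on the curves $\{(b_j,\zeta_j):\zeta_j\in\lambda\partial|b_j|\}$.

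*Bounding the density.* Work on the compact range found above. Under $P^\circ$, $\det G_{SS}$ is at most $\det(\mathcal W+xx^T)$. Here $|x|\le C$, and $n\mathcal W$ is a standard $k\times k$ Wishart matrix with $m-1$ degrees of freedom. Rotate $x$ to a coordinate axis and use $\det\mathcal W\sim n^{-k}\prod_{i=1}^k\chi^2_{m-i}$. This gives

$$\{E^\circ(\det G_{SS})^2\}^{1/2}\le Cn\cdot n^{-k}m!/(m-k)! .$$

Next, $|w-qu|^2=|w-\hat au|^2-(q-\hat a)^2|u|^2$, and

$$(q-\hat a)^2|u|^2/(2\hat\nu^2)=nq/2-n\hat a+m/2 .$$

Stirling's formula now yields

$$f_u(w)\{E^\circ(\det G_{SS})^2\}^{1/2}\le n^C\,\frac{(n\hat a)^{m-k}e^{-n\hat a}}{(m-k)!}\cdot\frac{\hat a^k}{(2\pi\hat\nu^2)^{p/2}}\exp\Big\{-\frac{|\zeta-\hat ah|^2}{2\hat\nu^2}\Big\}.$$

The first fraction is a Poisson probability. It is smaller than any power of $n^{-1}$ when $|m-k-n\hat a|\geq n^{1/2+\kappa}$.

The remaining factor is the density of $P_{a,\nu}$ evaluated at $(a,\nu)=(\hat a,\hat\nu)$. It changes by a bounded factor on moving to the nearest grid point. There are $O(n^2)$ grid points, and the last coordinate of $w$ ranges over an interval of length $O(\sqrt n)$.

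Integration proves the bound on $m-|S|-n\hat a$, and (a). Part (b) follows in the same way after applying the Cauchy–Schwarz inequality in (A.5). ∎

### Proof of Lemma 3

Under $P_{a,\nu}$ the coordinates are independent, and $b_j=\eta(\beta_j+(\nu/a)Z_j;\lambda/a)$. By Lemma 2(a), the averages

$$|h|^2/n,\qquad|S|/n,\qquad|h_S|^2/n,\qquad h_S^Ts_S/n \tag{A.6}$$

are within $O_\prec(n^{-1/2})$ of their means under $P_{\hat a,\hat\nu}$. We also have $\alpha\hat\tau^2=\sigma^2+|h|^2/n$ and $\hat a=\alpha-|S|/n+O_\prec(n^{-1/2})$. So $(\hat\tau,\hat a)$ solves (2.1) up to $O_\prec(n^{-1/2})$, and Lemma 1 applies. The other claims in (a) hold under $P_{a,\nu}$, and so they transfer.

In particular, for small constants $c,c'>0$, w.o.p.

$$\#\{j:|\zeta_j|\ge\lambda-c\}\le(1-c')m. \tag{A.7}$$

The residual is the projection of $y$ on $\{r:|X^Tr|_\infty\le\lambda\}$. Hence $r$ and $\zeta$ are $C\sqrt n$-Lipschitz in $\lambda$. Applying (A.7) on a grid of mesh $1/n$, and then (A.4), shows that $b$ is also $C\sqrt n$-Lipschitz.

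Almost everywhere $\dot b_S=-W_{SS}^{-1}s_S$, so that $\dot L_D=2h_S^TW_{SS}^{-1}s_S/n$.

Let $S'\subset S$ be determined by $(b,w)$, and restrict all vectors to $S'$. Let $E=\operatorname{span}(h,s)$. Under $P^\circ$, both $\zeta\zeta^T$ and the perturbation of the covariance act only on $E$. The Schur complement of a Wishart matrix is again Wishart. So the Schur complement of $W_{S'S'}$ on $E$ is within $O_\prec(n^{-1/2})$ of the restriction to $E$ of

$$\mathcal M=\frac{m-|S'|}n\Big(\mathrm{Id}-\frac{hh^T}{|u|^2}\Big)+\frac{\lambda^2ss^T}{n\hat\nu^2}\ \succeq\ c\,\mathrm{Id}.$$

By Lemma 2(b),

$$x^TW_{S'S'}^{-1}x'=x^T\mathcal M^{-1}x'+O_\prec(\sqrt n),\qquad x,x'\in\{h,s\}. \tag{A.8}$$

With $S'=S$, this expresses $\dot L_D$ as a smooth function of $\hat\tau$, $\hat\nu$ and (A.6), up to $O_\prec(n^{-1/2})$. Hence

$$\dot L_D=F(\lambda)+O_\prec(n^{-1/2}),$$

where $F$ depends only on $\sigma$, $m/n$, $p/n$ and the empirical law of $\beta$.

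By Fubini's theorem, w.o.p. this estimate fails only on a set of $\lambda$ of measure at most $n^{-2}$. Since $L_D$ is Lipschitz,

$$\Delta L_D=\int_\lambda^{\lambda+t}F+O_\prec(|t|n^{-1/2}+n^{-2}).$$

To identify $F$, multiply $n,m,p$ by an integer $i$, repeat $\beta$ $i$ times, and let $i\to\infty$. Neither $F$ nor $R_n$ changes, and $L_D\to R_n$ by (a). Thus $\int_\lambda^{\lambda+t}F=\Delta R_n$. ∎

### Proof of Lemma 4

We treat both perturbations together. Mark the perturbed problem by a prime, and let $e=|t|$ or $e=\sqrt\epsilon$ accordingly.

Fix $j$ and a number $|x|\le n^\kappa$, and constrain $b_j=x$ in both problems. Let $r(x)$ and $r'(x)$ be the residuals. Each constrained problem is a lasso on the other columns, with noise

$$z^x=\sigma z+(\beta_j-x)X_j .$$

We claim that $|r'(x)-r(x)|\prec e\sqrt n$. For a change of penalty this follows from the projection property. For added rows $I$, the old fit solves the new problem if $y_I$ is replaced by its predicted value. So $|r'(x)-r(x)|$ is at most the norm of the prediction residual on $I$. That norm is $O_\prec(\sqrt{n\epsilon})$, by independence and the a priori bounds.

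Now $X_j=c_xz^x+X_j^\perp$, where $|c_x|\le C(1+|x|)/n$ and $X_j^\perp$ is Gaussian and independent of both residuals. Hence

$$X_j^T\{r'(x)-r(x)\}\prec(1+|x|)\,e .$$

Both residuals are $|X_j|$-Lipschitz in $x$, so this holds for all such $x$ simultaneously. Take $x=b_j'\prec1$. Let $(\tilde b,\tilde\zeta)$ belong to the unperturbed problem with this constraint. Then $\tilde\zeta_j=\zeta_j'+O_\prec(e)$.

Since $|\tilde\zeta-\zeta|\prec1$, (A.7) allows us to apply (A.4) to $\tilde b-b$. By monotonicity of the subdifferential,

$$c(b_j'-b_j)^2\le|X(\tilde b-b)|^2\le(\zeta_j-\tilde\zeta_j)(b_j'-b_j)\le(\zeta_j-\zeta_j')(b_j'-b_j)+O_\prec(e)|b_j'-b_j| .$$

The first term on the right is at most $|\lambda'-\lambda||b'_j-b_j|$. Thus $b_j'-b_j\prec e$. The Lipschitz property in $x$ then gives $\zeta_j'-\zeta_j\prec e$.

For the last claim, put $\delta=\max(|t|,\sqrt\epsilon)$ and $\mu=\min(|t|,\sqrt\epsilon)$. We must show $|\Box b|\prec\mu\sqrt{n\delta}$. We already have $|\Box b|_\infty+|\Box\zeta|_\infty\prec\mu$, which settles the case $\delta\ge n^{-2\kappa}$.

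Otherwise let $T=\{j:|g_j|\le n^\kappa\delta\}$. Outside $T$ the four fits have the same support and signs, so $\Box b_j\Box\zeta_j=0$ there. Moreover

$$\Box\zeta=-W^+\Box b-X_I^TX_I\Delta b,\qquad|X_I\Delta b|\prec|t|\sqrt{n\epsilon}=\mu\delta\sqrt n .$$

Taking the inner product with $\Box b$ gives $|X^+\Box b|^2\prec|T|\mu^2+n\mu^2\delta^2$. Now use $|T|\prec n^{1+\kappa}\delta$ and (A.4). ∎

### Proof of Lemma 5

Take two nested training sets, labeled 1 (the larger) and 2. Let a prime refer to the penalty $\lambda+t$. For symmetric $Q$,

$$\Delta(u_1^TQu_1-u_2^TQu_2)=-(\Box b)^TQ(u_1+u_1')-(\Delta b_2)^TQ(u_1+u_1'-u_2-u_2'). \tag{A.9}$$

Split the folds repeatedly into nearly equal halves, forming a binary tree of blocks. Then $K\ell N$ telescopes. It is the sum of $u_{-\mathcal B}^TQ_{\mathcal B}u_{-\mathcal B}$ over the two top blocks, plus the sum over all other blocks $\mathcal B$, with parent $\mathcal B'$, of

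$$u_{-\mathcal B}^TQ_{\mathcal B}u_{-\mathcal B}-u_{-\mathcal B'}^TQ_{\mathcal B}u_{-\mathcal B'} .$$

All training sets here have at least $n/3$ rows, and both fits are independent of $Q_{\mathcal B}$.

Suppose $\mathcal B$ contains $\epsilon'n$ rows. By (A.1), (A.9) and Lemma 4, the increment of its term is $O_\prec\{n\epsilon'\,\Omega(t,\epsilon')\}$. We have $\Omega(t,\epsilon')\le\Omega(t,\epsilon)$, and the $\epsilon'$ sum to $O(\log n)$. The two top terms have increments $O_\prec(|t|\sqrt n)$.

This proves the bound on a grid of mesh $n^{-3}$. Lemma 3(b) extends it to all $\lambda$ and $t$. ∎

### Proof of Lemma 6

Let $\kappa$ be a sufficiently small absolute constant. Put

$$\delta=\max(t_n,\sqrt\epsilon),\qquad J=\lceil n^{40\kappa}\delta^2/\epsilon\rceil,\qquad\delta_1=\sqrt{J\epsilon}\asymp n^{20\kappa}\delta,\qquad\bar\delta=n^\kappa\delta_1 .$$

Note that $n\delta t_n^2=1$ and $n^{-1/3}\le\delta\le n^{-1/6}$.

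We consider $t=xt_n$ with $x$ in the grid $n^{-\kappa}\mathbb Z\cap[-n^\kappa,n^\kappa]$. By Lemma 5, $G_n$ oscillates by $O_\prec(n^{-\kappa/2})$ between neighboring grid points. Increments $\Delta$ now start at $\lambda_*$. We write $a=a_n$ and $R=R_n(1,\lambda_n)$, and evaluate the other constants at the same point.

The plan is to reduce $\Delta N$ to one block of $J$ folds, and then to approximate that block's contribution by a sum of independent terms.

**Step 1: reduction to one block.** For a set $\mathcal C$ of folds containing $k$, let

$$\xi_k^{\mathcal C}=\ell^{-1}\Delta(u_{-\mathcal C}^TQ_{I_k}u_{-\mathcal C}),\qquad\xi_k=\xi_k^{\{k\}} .$$

These variables have mean zero given all data outside fold $k$, and $\Delta N=K^{-1}\sum_k\xi_k$. For $|\mathcal B|=J$ put

$$\Xi_{\mathcal B}=J^{-1}\sum_{k\in\mathcal B}(\xi_k-\xi_k^{\mathcal B}).$$

Take $\mathcal B=\{1,\dots,J\}$. The mean zero property gives

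$$E\Xi_{\mathcal B}^2=(1-J^{-1})E\xi_1\xi_2+J^{-1}E(\xi_1-\xi_1^{\mathcal B})^2,\qquad E(\Delta N)^2=(1-K^{-1})E\xi_1\xi_2+K^{-1}E\xi_1^2 .$$

By (A.1), (A.9) and Lemmas 4 and 5,

$$K^{-1}E\xi_1^2\prec t^2/n,\qquad J^{-1}E(\xi_1-\xi_1^{\mathcal B})^2\prec\Omega(t,\delta_1^2)^2\prec n^{-18\kappa}t_n^4,\qquad\Delta N\prec n^\kappa t_n^2 .$$

Hence $E\Xi_{\mathcal B}^2-E(\Delta N)^2\prec n^{-18\kappa}t_n^4$.

Let $\bar\Xi$ be the average of $\Xi_{\mathcal B}$ over all sets of $J$ folds. Then $\Delta N-\bar\Xi$ is an average of copies of $\Delta N$ computed with folds of size $J\ell$. By Lemma 5 its $L^2$ norm is $O_\prec(n^{-9\kappa}t_n^2)$. By exchangeability, $E(\Xi_{\mathcal B}-\bar\Xi)^2=E\Xi_{\mathcal B}^2-E\bar\Xi^2$. Therefore

$$E(\Delta N-\Xi_{\mathcal B})^2\prec n^{-8\kappa}t_n^4. \tag{A.10}$$

**Step 2: the fit without the block.** Let $D$ consist of the rows outside $\mathcal B$. From now on, unmarked symbols refer to the fit on $D$ at $\lambda_*$. Put

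$$T=\{j:|g_j|\le\bar\delta\},\qquad S_0=S\setminus T,\qquad H=W_{S_0S_0}^{-1}.$$

Let $V$ be the $p\times|T|$ matrix equal to $\mathrm{Id}$ on $T$, to $-HW_{S_0T}$ on $S_0$, and to zero elsewhere. Write $V=O(V^TV)^{1/2}$, where $O$ has orthonormal columns. For $j\in T$ put $\dot g_j=-s_j(V^Ts)_j$.

Let $\varphi_v$ be the $N(0,v^2)$ density and let $\bar v^2=aR\delta_1^2$. We claim that

$$\|V^TWV-a\,\mathrm{Id}\|+\|V^TV-a^{-1}\mathrm{Id}\|\prec\bar\delta^{1/2},\qquad|V^Th|\prec(n\bar\delta)^{1/2},\qquad1+\frac{\operatorname{tr}H}n=\frac1a+O_\prec(\bar\delta), \tag{A.11}$$

$$|\dot g|_\infty\prec1,\qquad\frac1n\sum_{j\in T}\varphi_{\bar v}(g_j)F(\dot g_j)\to\rho\,EF(Y) \tag{A.12}$$

in probability, for each function $F$ whose local Lipschitz constant grows at most polynomially.

By Lemma 2(b) we may work under $P^\circ$. Lemma 3 gives $|T|\le Cn\bar\delta$ and $|h_T|+|\zeta_T|\prec(n\bar\delta)^{1/2}$. Put $U_0^2=|u|^2-|h_{S_0}|^2\ge n\sigma^2$. Regression of the columns in $T$ on those in $S_0$ gives

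$$\tilde A_T=\tilde X\,(\mathrm{Id}-h_Th_T^T/U_0^2)^{1/2}-\tilde A_{S_0}h_{S_0}h_T^T/U_0^2, \tag{A.13}$$

where $\tilde X$ has independent $N(0,1/n)$ entries and is independent of $\tilde A_{S_0}$. So, up to $O_\prec(\bar\delta^{1/2})$ in operator norm, $W_{TT}=\tilde X^T\tilde X$ and $W_{S_0T}=\tilde A_{S_0}^T\tilde X$.

For bounded $\mathcal M$ independent of $\tilde X$,

$$\|\tilde X^T\mathcal M\tilde X-n^{-1}(\operatorname{tr}\mathcal M)\,\mathrm{Id}\|\prec\bar\delta^{1/2}.$$

Apply this to $\mathrm{Id}-\tilde A_{S_0}H\tilde A_{S_0}^T$ and to $\tilde A_{S_0}H^2\tilde A_{S_0}^T$. Their traces are $m-|S_0|+O(1)$ and $\operatorname{tr}H+O(1)$.

The matrix $H$ differs by a bounded matrix of bounded rank from an inverse Wishart matrix whose diagonal entries have law $n/\chi^2_{m-|S_0|}$. This evaluates $\operatorname{tr}H$. Finally $|\tilde X^T\tilde A_{S_0}Hh|\prec|T|^{1/2}$. Together these facts prove (A.11).

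The mean of $h_S^Ts_S/n$ in (A.6) is $\frac12\mathcal E_\theta$, which vanishes at the optimum. Hence $h_{S_0}^Ts_{S_0}\prec n\bar\delta$. With $x=Hs$, equation (A.8) then gives

$$s^Tx/n=(1-a)\mu_0/a+O_\prec(\bar\delta).$$

Since $W_{S_0S_0}x=s_{S_0}$ and $\zeta_{S_0}=\lambda_*s_{S_0}$, it follows that, up to $O_\prec(\bar\delta)$,

$$\frac{\lambda_*\zeta^Tx}{n\hat\nu^2}=1-\mu_0,\qquad\frac{|\tilde A_{S_0}x|^2}n=\frac{(1-a)\mu_0^2}a,\qquad\frac{h_{S_0}^T\tilde A_{S_0}^T\tilde A_{S_0}x}n=0 .$$

Substitute these and (A.13) into $\dot g_j=-1+s_j(W_{TS_0}x)_j$. The $\dot g_j$ are then independent copies of $Y$, up to errors $O_\prec(\bar\delta)$.

By Lemma 2(a), $n^{-1}\sum_j\varphi_{\bar v}(g_j)$ converges to $-\partial_\theta\mathcal S/a$. This equals $\rho$, because $\mathcal E_\theta=0$. Each weight $\varphi_{\bar v}(g_j)/n$ is $O(n^{-2/3})$, so (A.12) follows.

**Step 3: the approximating sum.** For $k\in\mathcal B$ put $e_k=A_{I_k}u$ and $\varsigma_k=|e_k|/\sqrt n$. Given $D$, and after adding one auxiliary normal variable for each fold,

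$$Q_{I_k}u=A_{I_k}^Te_k-\epsilon u=\varsigma_kZ_k+\chi_ku,\qquad\chi_k\prec(\epsilon/n)^{1/2}. \tag{A.14}$$

Here $Z_k$ is standard normal in $\mathbb R^{p+1}$ and independent of $\varsigma_k$.

For $j\in T$ put $\omega_j^k=\sqrt a\,s_j\varsigma_k(O^TZ_k)_j$. Given $D$ and the $\varsigma_k$, these variables are independent $N(0,v_k^2)$, where $v_k^2=a\varsigma_k^2$. Given $D$, the $v_k^2$ are independent copies of $aL_D\chi_\ell^2/n$.

Let $\omega^{-k}$ be the sum of the $\omega^l$ over $l\in\mathcal B\setminus\{k\}$, and define $\omega^{-12}$ similarly. Put

$$\Theta(g,x,y)=(g+x+y)_+-(g+x)_+-(g+y)_++g_+,$$

$$\tilde\xi_k=-\frac2{a^2\ell}\sum_{j\in T}\Theta(g_j,t\dot g_j,\omega_j^{-k})\,\omega_j^k,\qquad\tilde N(t)=\frac1J\sum_{k\in\mathcal B}\tilde\xi_k .$$

We set $\tilde\xi_k=0$ on the negligible event that $|\dot g|_\infty>n$ or $|u|>n$. We shall prove

$$E\{\Xi_{\mathcal B}-\tilde N(t)\}^2\prec n^{-8\kappa}t_n^4. \tag{A.15}$$

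The error $d_k=\xi_k-\xi_k^{\mathcal B}-\tilde\xi_k$ has mean zero given everything outside fold $k$. Let $d_1^\circ$ be $d_1$ computed with fold 2 deleted. As in Step 1, the left side of (A.15) is at most

$$J^{-1}Ed_1^2+E(d_1-d_1^\circ)^2 .$$

Since $|\Theta|\le\min(|x|,|y|)$, the first term is $O_\prec(n^{-17\kappa}t_n^4)$. For the second, note that $\Theta(g,x,y_1+y_2)-\Theta(g,x,y_1)=\Theta(g+y_1,x,y_2)$. So it suffices to show

$$\xi_1-\xi_1^{\{1,2\}}=-\frac2{a^2\ell}\sum_{j\in T}\Theta_j\,\omega_j^1+O_\prec(n^{-4\kappa}t_n^2),\qquad\Theta_j=\Theta(g_j+\omega_j^{-12},t\dot g_j,\omega_j^2). \tag{A.16}$$

**Step 4: proof of (A.16).** Let $\mathcal A=I_3\cup\dots\cup I_J$, $D_1=D\cup\mathcal A$ and $D_2=D_1\cup I_2$. Write $X_2$ for $X_{I_2}$, and let $\Box$ compare $D_2$ with $D_1$. Put

$$\delta_t=\max(|t|,\sqrt\epsilon),\qquad\mu=\min(|t|,\sqrt\epsilon),\qquad M=\mu\sqrt{n\delta_t},$$

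so that $|\Box b|\prec M$.

By Lemma 4, the fits on $D,D_1,D_2$ at $\lambda_*$ and $\lambda_*+t$ all have the same support and signs outside $T$. On $T$ each fit has gap $s_j(ab_j+\zeta_j)-\lambda$, and $as_jb_j$ is the positive part of that gap.

Suppose $x$ is supported on $S_0\cup T$ and $x'=-Wx+\phi$. Elimination of the coordinates in $S_0$, together with (A.11), gives

$$x=Vx_T+H(\phi-x'),\qquad ax_T+x_T'=V^T\phi-V_{S_0}^Tx_{S_0}'+O_\prec(\bar\delta^{1/2}|x_T|). \tag{A.17}$$

We apply this with $(x,x')$ equal to four differences of $(b,\zeta)$. In the table, $r_{\mathcal A}$ and $r_2$ are the residuals of the larger fit on the added rows.

| Difference | $\phi$ | $x'_{S_0}$ |
|---|---|---|
| $D\to D_1$ at $\lambda_*$ | $X_{\mathcal A}^Tr_{\mathcal A}$ | $0$ |
| $D_1\to D_2$ at $\lambda_*$ | $X_2^Tr_2-X_{\mathcal A}^TX_{\mathcal A}x$ | $0$ |
| $\Delta$ on $D_1$ | $-X_{\mathcal A}^TX_{\mathcal A}x$ | $ts_{S_0}$ |
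| $\Box$ | $-X_{\mathcal A}^TX_{\mathcal A}x-X_2^TX_2\Delta b_{D_2}$ | $0$ |

In the last three rows, $x$ is unchanged by orthogonal transformations of the rows in $D_1$. So $X_{D_1}x$ has a uniformly distributed direction, and $|X_{\mathcal A}x|\prec\delta_1|x|$. Likewise $|X_2\Delta b_{D_2}|\prec|t|\sqrt{n\epsilon}$. By independence,

$$\|X_{\mathcal A}V\|+\|X_2V\|\prec\bar\delta^{1/2},\qquad\|X_2HX_2^T-n^{-1}(\operatorname{tr}H)\,\mathrm{Id}\|\prec\sqrt\epsilon .$$

Consider the second row. We have $r_2=A_{I_2}u_{D_1}-X_2x$ and $|r_2|\prec\sqrt{n\epsilon}$. Also $A_{I_2}u_{D_1}=e_2+O_\prec(\delta_1\sqrt{n\epsilon})$ and $|x_T|\prec\sqrt{n\epsilon\bar\delta}$. The first part of (A.17) then gives

$$(1+\operatorname{tr}H/n)\,r_2=e_2+O_\prec(\bar\delta\sqrt{n\epsilon}).$$

By (A.11) and (A.14),

$$V^T\phi=\sqrt a\,\varsigma_2O^TZ_2+O_\prec(\bar\delta\sqrt{n\epsilon}).$$

The first row is treated in the same way, with $\mathcal A$ in place of $I_2$ and $\delta_1^2$ in place of $\epsilon$.

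Let $g^1$ and $g^2$ be the gaps on $D_1$ and $D_2$ at $\lambda_*$. The second part of (A.17) gives, in Euclidean norm on $T$,

$$|g^1-g-\omega^{-12}|\prec\bar\delta\delta_1\sqrt n,\qquad|g^2-g^1-\omega^2|\prec\bar\delta\sqrt{n\epsilon},\qquad|\Delta g^1-t\dot g|\prec\bar\delta|t|\sqrt n. \tag{A.18}$$

In the fourth row $|\phi|\prec\bar\delta^{1/2}M$. Hence both $|\Box g_T|$ and $|\Box b-V\Box b_T|$ are $O_\prec(\bar\delta^{1/2}M)$. It follows that

$$as_j\Box b_j=\Theta(g_j^1,\Delta g_j^1,g_j^2-g_j^1),$$

up to an error of norm $O_\prec(\bar\delta^{1/2}M)$.

We now compare this with $\Theta_j$. Both are $O_\prec(\mu)$ for every $j$.

- Discard the indices where one of the three errors in (A.18) exceeds $\bar\delta^{1/4}$ times $\delta_t$, $\sqrt\epsilon$ or $|t|$ respectively. There are $O_\prec(n^{1+C\kappa}\bar\delta^{3/2})$ of them.
- For the other indices both expressions vanish unless $g_j^1\prec\delta_t$. This leaves $O_\prec(n\delta_t)$ indices.
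- If $\mu\ge\bar\delta^{1/8}\delta_t$, the Lipschitz property of $\Theta$ bounds each remaining difference by $C\bar\delta^{1/8}\mu$.
- If not, discard also the indices where $g_j^1$, $g_j^2$ or $g_j^1+\Delta g_j^1$ lies within $n^\kappa\bar\delta^{1/8}\delta_t$ of zero. By Lemma 3(a) there are $O_\prec(n^{1+\kappa}\bar\delta^{1/8}\delta_t)$ of them. For the rest, when $\mu=|t|$, both expressions have the form $x(1\{g+y>0\}-1\{g>0\})$ with the same indicators. They therefore differ by at most $\bar\delta^{1/4}\mu$. The case $\mu=\sqrt\epsilon$ is symmetric.

The sum of squared differences is thus $O_\prec(n^{C\kappa}\bar\delta^{1/8}M^2)$. For small $\kappa$ we obtain

$$\Box b=a^{-3/2}\,O\,(s_j\Theta_j)_{j\in T}+O_\prec(n^{-5\kappa}M), \tag{A.19}$$

with an error that is independent of fold 1.

Finally, (A.1) and (A.9) give

$$\ell(\xi_1-\xi_1^{\{1,2\}})=-2(\Box b)^TQ_{I_1}u+O_\prec(\bar\delta^{1/2}\sqrt\epsilon\,M).$$

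Insert (A.19) and (A.14), and use $|O^Th|\le|V^Th|\prec(n\bar\delta)^{1/2}$. Since $\sqrt\epsilon\,M/\ell=\Omega(t,\epsilon)\le n^\kappa t_n^2$, this proves (A.16), and hence (A.15).

**Step 5: the limit.** The grid has $O(n^{2\kappa})$ points. By (A.10) and (A.15), $G_n$ is uniformly within $o_p(1)$ of the linear interpolant $\tilde G_n$ of $\tilde N(xt_n)/t_n^2$.

Condition on $D$ and the $\varsigma_k$. Then $\tilde G_n$ is a sum over $j\in T$ of independent centered processes. Each has increments $O_\prec(\delta^{1/2}|x-x'|)$, so Lyapunov's condition holds.

Put $\iota_x(y)=1\{y+x>0\}-1\{y>0\}$. Gaussian integration by parts in $\omega^k$ and $\omega^l$ gives

$$\operatorname{cov}\{\tilde N(t),\tilde N(t')\}=\frac4{a^4J^2\ell^2}\sum_{k\ne l}v_k^2v_l^2\sum_{j\in T}E\big\{\iota_{t\dot g_j}(g_j+\omega_j^{-k})\,\iota_{t'\dot g_j}(g_j+\omega_j^{-l})\big\}+O_\prec(n^{-19\kappa}|tt'|t_n^2).$$

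The remainder comes from the terms with $k=l$.

The part common to $\omega_j^{-k}$ and $\omega_j^{-l}$ is normal with variance $\bar v^2\{1+O_\prec(n^{-20\kappa})\}$. All the other shifts are $O_\prec(n^{-19\kappa}\bar v)$, while $|g_j|\le Cn^\kappa\bar v$. Up to a negligible additive error, the expectation therefore equals

$$\{1+o(1)\}\,\varphi_{\bar v}(g_j)\,q_v(t\dot g_j,t'\dot g_j),\qquad q_v(x,x')=E\int\iota_x(y)\,\iota_{x'}(y+vZ)\,dy,\qquad v^2=v_k^2+v_l^2 .$$

Also $\sum_kv_k^2\sim aRJ\epsilon$. So the factor in front of the sum over $j$, summed over $k\neq l$, is asymptotic to $4R^2/(a^2n^2)$.

We now apply (A.12) in each of the three cases.

- Suppose $c_*=\infty$. We have $|q_v-q_0|\le v$, where $q_0(x,x')=\min(|x|,|x'|)1\{xx'>0\}$. The weighted average of $v$ is $O_p(\sqrt\epsilon)=o_p(t_n)$. So the covariance of $\tilde G_n$ tends to that of $\sigma_1\mathbb B$.
- Suppose $c_*=0$. Then $v^2\sim2aR\epsilon$ uniformly in $k,l$, and $q_v(x,x')=xx'\varphi_v(0)[1+O\{(x^2+x'^2)/v^2\}]$. So the covariance tends to $\sigma_2^2xx'$.
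- Otherwise the covariance tends to a positive multiple of $Eq_v(xY,x'Y)$, for a fixed $v>0$. This function has a continuous mixed derivative, which is positive at the origin.

The same calculation applies to increments. For an interval of length $x$, the corresponding integral is at most $\min(x,Cx^2/v)$. Use the first bound when $t_n=n^{-1/3}$ and the second otherwise. With Rosenthal's inequality this gives

$$E|\tilde G_n(x)-\tilde G_n(x')|^4\le C(|x-x'|^2+|x-x'|^4)$$

on a set of conditioning values whose probability tends to one.

Kolmogorov's criterion now gives tightness, and hence convergence to $\mathbb G$. It also gives $E\sup_{|x|\le M}|\tilde G_n(x)|\le CM$ for $1\le M\le n^\kappa$. Summing over dyadic ranges of $|x|$ proves the last assertion of the lemma. ∎
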